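# Two-stage stochastic minimum $s-t$ cut problems with independent costs: A subpolynomial integrality gap and an approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage stochastic minimum $s-t$ cut problem on undirected graphs of size $n$. The second-stage edge costs are independent and satisfy a tail condition that holds, for example, for all constant, uniform, exponential and log-concave laws. For a fixed root and terminal, we prove that the natural linear programming relaxation has integrality gap at most $2^{O(\log^{3/4}n)}=n^{o(1)}$ on every such graph. Given the quantile functions of the costs, a randomized polynomial time algorithm attains this ratio. Root and terminal may also be random, independently of the costs, at an extra factor logarithmic in the spread of the mean costs. If either the independence of the costs or the tail condition is dropped, the gap is $n^{\Omega(1)}$ already on series-parallel graphs.

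**KEYWORDS**

approximation algorithm, independent costs, integrality gap, minimum $s-t$ cut problem, two-stage stochastic programming

## 1 | INTRODUCTION

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, and let $n=\max\{|V|,|E|\}$. A decision-maker has to disconnect a root from a terminal. Edges can be removed now at known costs, or later at costs that are still uncertain.

Rebennack, Prokopyev and Singh [19] formulated this problem with arbitrary scenario-dependent costs. They proved that it is $\mathcal{NP}$-hard for two scenarios and solvable in linear time on trees. They also found that its linear programming (LP) relaxation was integral on thousands of random instances. Their difficult instances had to be designed by hand, with costs that are coordinated across many edges. This raises the question of whether the relaxation is strong on *every* graph once the costs are not coordinated. We consider the following model.

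**Definition 1.** Each edge $e$ has a first-stage cost $c_e\ge0$ and a finite random second-stage cost $D_e\ge0$. The $D_e$ are mutually independent. Independently of them, one of $K$ node pairs $(s^k,t^k)$ is drawn, the $k$th with probability $p^k$. For $F\subseteq E$, let $Q^k(F,D)$ be the minimum $D$-cost of an $s^k-t^k$ cut in $G-F$. The task is to find a set $F$ attaining
$$z^*=\min_{F\subseteq E}\ \sum_{e\in F}c_e+\sum_{k=1}^Kp^k\,\mathbb E\,Q^k(F,D).$$

The root may be uncertain as well, an extension proposed in [19]. Independence alone turns out to be insufficient, so we add a condition on the individual laws.

**Definition 2.** For $\beta\ge1$, a cost $D_e$ is *$\beta$-regular* if $\Pr[D_e>\beta x]\le\Pr[D_e>x]^2$ for all $x\ge0$.

In words, taking the better of two independent price quotes saves at most a factor $\beta$. Every law supported on an interval $[a,\beta a]$ is $\beta$-regular. Every "new better than used" law [5] is 2-regular. This class contains the uniform and exponential laws and all log-concave densities on $[0,\infty)$. Different edges may have different laws, and $c_e$ need not be related to $D_e$.

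Earlier guarantees concern other models. When each scenario multiplies all first-stage costs by a common factor, Dhamdhere et al. [7] obtain a logarithmic ratio and Golovin et al. [12] a ratio of 4. Independent uniform costs were analyzed for two-stage spanning trees of the complete graph [9]. For the related problem of deleting edges to contain an independent percolation process, Babay et al. [3] give an $O(n^{2/3})$ bicriteria approximation on general graphs. For Definition 1, threshold rounding gives a factor $2n$, and we know of no earlier subpolynomial bound, even for exponential costs.

Our result has three restrictions. The graph is undirected, as in the hardness proof and the benchmark instances of [19]. The parameter $\beta$ is a constant. With several node pairs we lose the factor
$$\chi=\min\{K,\log_2(2R)\},$$
where $R$ is the ratio of the largest to the smallest positive mean $\mathbb ED_e$. For a fixed pair, $\chi=1$.

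Our contributions are as follows.

(i) For independent $\beta$-regular costs, the integrality gap is at most $\chi\,2^{O(\log^{3/4}n)}$ on every undirected graph (Theorem 1).

(ii) Given the quantile functions of the costs, a randomized polynomial time algorithm attains this ratio (Theorem 2).

(iii) Without regularity, or without independence, the gap is $n^{\Omega(1)}$ on series-parallel graphs with a fixed pair (Theorem 3).

The proof uses several known ideas. The recursion over length scales follows Alon et al. [1]. Section 3 adapts expander hierarchies [13] and the exponential potential of length-constrained expander decompositions [15]; for deterministic costs it is related to $k$-route cuts [14]. Lemma 6 is the spread approximation argument of [2, 17]. The main new step is Lemma 7. It turns a guarantee about average distances into a guarantee for individual scenarios, including rare ones.

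Section 2 gives the relaxation and a discrete cost model. Sections 3 and 4 prove the two halves of the rounding step. Section 5 combines them, Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2 | MATHEMATICAL PROGRAMMING FORMULATION

Relaxing the 0-1 model of [19] and eliminating its node variables gives
$$z_{LP}=\min_{y\in[0,1]^E}\ c^\top y+\sum_{k=1}^Kp^k\,\mathbb E\,\varphi^k(y,D),\tag{2.1}$$
$$\varphi^k(y,D)=\min\Big\{D^\top u:\ u\in[0,1]^E,\ \sum_{e\in\mathcal P}(y_e+u_e)\ge1\text{ for all }s^k-t^k\text{ paths }\mathcal P\Big\}.$$

Write $D_e=g_e(\xi_e)$, where the $\xi_e$ are independent exponential variables of mean 1 and $g_e(\xi)=\inf\{x\ge 0:\Pr[D_e>x]\le e^{-\xi}\}$. Regularity gives $g_e(2\xi)\le\beta g_e(\xi)$. With $\nu=\log_2\beta$, it follows that
$$g_e(\theta\xi)\le\beta\theta^\nu g_e(\xi)\qquad\text{for }\theta\ge1.\tag{2.2}$$

Put $a_e=g_e(1)$. Then $\mathbb ED_e=\Theta(a_e)$ and $\mathbb ED_e^2=O(a_e^2)$, with constants depending on $\beta$. Edges with $a_e=0$ are always free in the second stage, so we delete them. With probability at least $1/2$ all $\xi_e$ exceed $1/(2n)$, and then
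$$D_e\ge a_e/(\beta(2n)^\nu)\qquad\text{for all }e.\tag{2.3}$$

### 2.1 | A discrete model

Sections 3 and 4 use the following setting, which does not involve regularity. The graph has at most $N$ nodes and at most $N$ edges, where $N$ exceeds an absolute constant. A set $Y\subseteq E$ is given. We write $X\lesssim X'$ for $X\le2^{O(\sqrt{\log N})}X'$, with an absolute constant in the exponent.

Each edge $e$ has $N$ *coupons* $(e,i)$, with prices $0\le\pi_{e,1}\le\dots\le\pi_{e,N}\le1$. For a set $S$ of coupons, the *price of $e$ under $S$* is
$$\pi_e(S)=\min\{\pi_{e,i}:(e,i)\in S\text{ or }i=N\}.$$
A *basic sample* contains each coupon independently with probability $1-e^{-1/N}$. A *$\lambda$-sample* consists of $\lambda$ independent basic samples, and we price it by their union. Additional samples can only lower prices.

A *$\lambda$-policy* is a possibly randomized rule that assigns a vector $u\in[0,1]^E$ to a $\lambda$-sample $S$. Its cost is
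$$B(u)=1/N+\mathbb E[\pi(S)^\top u].$$
For $r\ge1$, give edge $e$ the length $\mathbf 1_Y(e)/r+u_e$. Let $d_{r,u}$ be the resulting shortest path distance, truncated at 1, and let $\rho_{r,u}=\mathbb E\,d_{r,u}$. Throughout, metrics may vanish on distinct nodes.

**Definition 3.** Let $F$ be a random subset of $Y$, and let $T$ be a $\Lambda$-sample. The set $F$, the sample $T$ and the sample $S$ of a policy are independent.

(a) $F$ is *$(r,\lambda,\Lambda,\gamma)$-separating* if the following holds for every $\lambda$-policy $u$. The cheapest edge set $C$ such that $F\cup C$ separates all pairs with $d_{r,u}=1$ has expected price at most $\gamma B(u)$ under $S\cup T$.

(b) $F$ is *$(r,\lambda,\Lambda,\gamma)$-separating on average* if the same holds for the pairs with $\rho_{r,u}\ge1/2$, with prices under $T$.

We always take $\gamma\ge1$. Both properties persist when $r$ increases or $\lambda$ decreases.

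The plan is to start from $F=Y$ and alternate two steps. Section 3 thins $F$ by a large factor $M$ and multiplies $r$ by $M$, but yields only property (b). Section 4 recovers (a). Each thinning needs about $M\lambda$ further samples. These are *added* to $\Lambda$, so the factor $M$ does not compound from step to step.

### 2.2 | Three known results

**Lemma 1** ([11]). *Let edge prices and a set of node pairs be given, and let $u\ge0$ be edge lengths under which each pair has distance at least 1. Some edge set separating all the pairs has price $O(\log N)$ times the price of $u$. A cheapest separating set can be approximated within $O(\log N)$ in polynomial time.*

**Lemma 2** ([6, 8]). *For every metric on at most $N$ points and every $\tau>0$, one can sample in polynomial time a partition into parts of diameter at most $\tau$, such that each ball of radius $\delta$ is split with probability $O(\delta\tau^{-1}\log N)$.*

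**Lemma 3** ([10]). *There is an absolute constant $C_0$ with the following property. Let $X$ be a random subset of a finite set $\Omega$, $|\Omega|\ge2$, with $\Pr[X\supseteq\Delta]\le q^{|\Delta|}$ for all $\Delta\subseteq\Omega$. Include each element of $\Omega$ independently with probability $\min\{1,C_0q\log|\Omega|\}$. With probability at least $1/2$, the resulting set contains a possible value of $X$.*

## 3 | THINNING THE FIRST-STAGE CUT

Fix the parameters
$$M=2^{\lceil(\log_2N)^{3/4}\rceil},\qquad L=\lceil2\sqrt{\log_2N}\rceil,\qquad A=2^{L+4}\ln N.$$
In this section $F$ is $(r,\lambda,\Lambda,\gamma)$-separating. We put $\Lambda^+=\Lambda+2\lambda M\lceil5\ln N\rceil$ and fix a $\Lambda^+$-sample $T^+$ independent of $F$. We abbreviate $d_u=d_{Mr,u}$ and $\rho_u=\rho_{Mr,u}$. First we treat a single policy.

**Lemma 4.** *For every $\lambda$-policy $u$ there are random sets $F_u\subseteq F$ and $C_u\subseteq E$ such that:*

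*(a) $F_u$ is obtained from $F$ by random choices independent of $F$ and $T^+$, and $\Pr[e\in F_u]\lesssim\Pr[e\in F]/M$;*

*(b) the expected price of $C_u$ under $T^+$ is $\lesssim\gamma B(u)$;*

*(c) every component of $G-F_u-C_u$ has $\rho_u$-diameter at most $2/A$.*

*Proof.* For each $\sigma\in\{1,2,4,\dots,M\}$, take $\lceil5\ln N\rceil M/\sigma$ independent $\lambda$-samples. All of them, together with a $\Lambda$-sample $T$, fit disjointly into $T^+$. For each such sample, apply Definition 3(a) to the policy $\min\{1,\sigma u\}$, always with the same $F$ and $T$. The resulting cut, together with $F$, separates all pairs that have $d_u\ge1/\sigma$ in that sample. Its expected price is at most $\gamma\sigma B(u)$. Hence the union $C^\circ$ of these cuts has expected price $\lesssim\gamma MB(u)$.

Let $\delta=(3+2\log_2M)/M$, so that $\delta\le1/A$. For every pair,
$$\rho_u\le\frac1M+\sum_\sigma\frac2\sigma\Pr[d_u\ge1/\sigma].$$
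A pair with $\rho_u>\delta$ therefore has $\Pr[d_u\ge1/\sigma]\ge\sigma/M$ for some $\sigma$. It is separated by $F\cup C^\circ$ except with probability $N^{-5}$. If some such pair is not separated, we set $C_u=E$, which adds at most $N^{-2}$ to the expected price. Otherwise, all components of $G-F-C^\circ$ have diameter at most $\delta$.

Write $\rho_u(e)$ for the distance between the ends of $e$, and call $e$ *long* if $\rho_u(e)>\delta$. Since $\rho_u(e)\le1/M+\mathbb Eu_e$, a long edge has $\mathbb Eu_e\ge\rho_u(e)/2\ge1/M$. By Markov's inequality, with outcomes weighted by $u_e$,
$$\Pr\Big[\pi_e(S)\le\frac{2\,\mathbb E[\pi_e(S)u_e]}{\mathbb Eu_e}\Big]\ge\frac{\mathbb Eu_e}2\ge\frac1{2M}.$$
One of the samples taken for $\sigma=1$ offers such a price, except with probability $N^{-5/2}$. Consequently,
$$\sum_{e\text{ long}}\rho_u(e)\,\mathbb E\pi_e(T^+)\le4B(u).\tag{3.1}$$

Independently of everything else, draw a partition from Lemma 2 for $\rho_u$ with $\tau=1/A$. Call an edge *exposed* unless the balls of radius $\delta$ around both its ends lie in one part. An edge $e$ is exposed with probability $\lesssim\delta+\rho_u(e)$. Let $F_u$ consist of the exposed edges of $F$ that are not long. Outside the exceptional case above, let $C_u$ consist of the exposed edges that are long or belong to $C^\circ$. Since $\delta\lesssim1/M$, part (a) holds, and (b) follows from (3.1) and the bound on $C^\circ$.

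For (c), take a path in $G-F_u-C_u$. Its edges in $F\cup C^\circ$ are not exposed, and they divide it into segments of diameter at most $\delta$. If it has no such edge, its diameter is at most $\delta$. Otherwise the whole path lies in one part. ■

Next we choose $L$ policies that together serve all policies.

**Lemma 5.** *There is a random $F'\subseteq F$ with $\Pr[e\in F']\lesssim\Pr[e\in F]/M$ that is $(Mr,\lambda,\Lambda^+,\gamma')$-separating on average, where $\gamma'\lesssim\gamma$.*

*Proof.* Let $\gamma_1\lesssim\gamma$, $\gamma_1\ge1$, be such that Lemma 4(b) holds with the bound $\gamma_1B(u)$. Put $\kappa=2^L\gamma_1\ln N$. We define random edge sets $C_0=E,C_1,\dots,C_L$. Let $\mu_i(v)$ be the expected price under $T^+$ of the edges of $C_i$ incident to $v$. For $i<L$, choose a $\lambda$-policy $u_i$ that comes within $1/N$ of the infimum of
$$\Psi_i(u)=\sum_v\mu_i(v)\ln Z_v(u)+\kappa B(u),\qquad Z_v(u)=\sum_we^{-A\rho_u(v,w)}.\tag{3.2}$$
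Set $C_{i+1}=C_{u_i}$ and $F'=\bigcup_{i<L}F_{u_i}$. The bound on $\Pr[e\in F']$ follows from Lemma 4(a).

We have $1\le Z_v\le N$. Comparison with the zero policy gives $B(u_i)\le\mu_i(V)\ln N/\kappa+2/N$. Thus
$$\mu_{i+1}(V)\le2^{1-L}\mu_i(V)+4\gamma_1/N.$$
Since $\mu_0(V)\le2N$, we obtain $\mu_L(V)\lesssim\gamma/N$.

Now let $u$ be any $\lambda$-policy, and put $u_i'=\min\{1,u_i+u\}$, evaluated on a common sample. Then $\rho_{u_i'}\ge\max\{\rho_{u_i},\rho_u\}$ and $B(u_i')\le B(u_i)+B(u)$. By the choice of $u_i$,
$$\sum_v\mu_i(v)\ln\frac{Z_v(u_i)}{Z_v(u_i')}\le2\kappa B(u).$$
All terms are nonnegative. So the set $\mathcal B_i$ of nodes with $Z_v(u_i')<0.995\,Z_v(u_i)$ satisfies $\mu_i(\mathcal B_i)\le400\kappa B(u)$.

We claim that
$$v,v'\notin\mathcal B_i\ \text{ and }\ \rho_{u_i}(v,v')\le2/A\quad\Longrightarrow\quad\rho_u(v,v')\le4\ln N/A.\tag{3.3}$$
Consider the distribution $\omega_v(w)=e^{-A\rho_{u_i}(v,w)}/Z_v(u_i)$ and the set $O_v=\{w:\rho_u(v,w)>2\ln N/A\}$. The nodes of $O_v$ contribute at most $1/N$ to $Z_v(u_i')$. Hence $\omega_v(O_v)\le0.005+1/N\le0.01$ for $v\notin\mathcal B_i$. The triangle inequality gives $\omega_v\le e^4\omega_{v'}$. So $\omega_v(O_v\cup O_{v'})\le0.01(1+e^4)<1$, and any node outside this union proves (3.3).

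Let $C$ consist of $C_L$ and, for each $i<L$, the edges of $C_i$ incident to $\mathcal B_i$. Its expected price is at most $\mu_L(V)+400L\kappa B(u)\lesssim\gamma B(u)$.

We show by induction on $i$ that a path in $G-F'-C$ with no edge of $C_i$ has its ends within $\rho_u$-distance $(2^i-1)4\ln N/A$. For $i=0$ the path has no edges. Consider a path with no edge of $C_{i+1}$. If it also avoids $C_i$, we are done. Otherwise let $v$ be the start of its first edge in $C_i$, and $v'$ the end of its last one. These nodes are outside $\mathcal B_i$, so Lemma 4(c) and (3.3) apply to them. The parts of the path before $v$ and after $v'$ avoid $C_i$. Adding the three bounds completes the induction.

Every path in $G-F'-C$ avoids $C_L$. Its ends are therefore within distance $1/4$. ■

## 4 | FROM AVERAGE DISTANCES TO SCENARIOS

This section uses independence. Let $\lambda\le\sqrt N$. A $\lambda$-sample contains each coupon independently with probability $q=1-e^{-\lambda/N}$. Put
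$$H=\lfloor2\log_2N\rfloor+1,\qquad I=\lceil96\log_2N\rceil,\qquad\varepsilon=\frac1{80HI}.$$
A *block* is an $\ell\lambda$-sample, where $\ell=O(\log^2N)$ is sufficiently large. Let $\mathcal F$ be a family of coupon sets that is closed under taking supersets. A coupon set $\Delta$ is a *core* of $\mathcal F$ if $\Pr[\Delta\cup W\in\mathcal F]\ge1-\varepsilon$ for a block $W$.

**Lemma 6.** *For every $h>0$, a $\lambda$-sample $S$ has the following property with probability at least $1-2^{-h}$: every member of $\mathcal F$ contained in $S$ contains a core of size at most $h$.*

*Proof.* Suppose that the property fails with probability $p>2^{-h}$. Conditioned on failure, choose a member $X\subseteq S$ that contains no such core. Then $\Pr[X\supseteq\Delta]\le q^{|\Delta|}/p$ for all $\Delta$.

Choose $\Delta$ to maximize $\Pr[X\supseteq\Delta](2q)^{-|\Delta|}$. The empty set has value 1, so $2^{|\Delta|}\le1/p$ and $|\Delta|<h$. By maximality, $X\setminus\Delta$ conditioned on $X\supseteq\Delta$ satisfies the hypothesis of Lemma 3 with $2q$ in place of $q$. A block consists of $\lceil\log_2(1/\varepsilon)\rceil$ independent sets, each at least as dense as that lemma requires. Hence $\Delta$ is a core. It is contained in a possible value of $X$, a contradiction. ■

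A separation in one scenario may rely on very many of its coupons. The next proof repeatedly replaces half of them by fresh randomness, until none are needed.

**Lemma 7.** *There is an integer $\Gamma_0\lesssim1$ with the following property. If $F$ is $(r,\Gamma_0\lambda,\Lambda,\gamma)$-separating on average and $\Lambda\ge\Gamma_0\lambda$, then $F$ is $(\Gamma_0r,\lambda,\Lambda,\Gamma_0\gamma)$-separating.*

*Proof.* A *potential* is a function $x:V\to[0,1]$. Its *excess* on an edge $e=vw$ is
$$f_e(x)=\big(|x(v)-x(w)|-\varepsilon\mathbf 1_Y(e)/r\big)_+.$$
We prove the following statement.

(∗) With probability at least $1-N^{-2}$, the $\lambda$-sample $S$ is such that, for every potential $x$, the sets $\{x=0\}$ and $\{x=1\}$ can be separated in $G-F$ at expected price $\lesssim\gamma(1/N+\pi(S)^\top f(x))$. Prices are under $S\cup T$, and the expectation is over $F$ and $T$.

*Step 1: (∗) suffices.* Fix $S$ and $u$, and let $d=d_{\Gamma_0r,u}$. Apply Lemma 2 to $d$ with $\tau=1/2$. For some $\eta=\Omega(1/\log N)$, a ball of radius $\eta$ is split with probability at most $1/2$. Color each part red with probability $1/2$, and put $x(v)=\min\{1,d(v,\text{red})/\eta\}$, or $x=1$ if no part is red.

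A pair with $d=1$ receives the values 0 and 1 with probability at least $1/8$. So some $O(\log N)$ such potentials cover all these pairs. Each has $f(x)\le u/\eta$, provided that $\Gamma_0\ge1/(\varepsilon\eta)$. We take the union of the cuts given by (∗), and we cut all edges when $S$ is exceptional. This proves the lemma from (∗).

*Step 2: good samples.* A *$(\Delta,i,P)$-profile* is the mean $m=\mathbb EX$ of a random potential $X$ that is determined by $i$ independent blocks $W_1,\dots,W_i$ and satisfies
$$\mathbb E\big[\pi(\Delta\cup W_1\cup\dots\cup W_i)^\top f(X)\big]\le P.$$
Let $\theta_i=i/(4H)$ and $\theta_i'=\theta_i+1/(8H)$. For node sets $V_0,V_1$, let $\mathcal F(i,P,V_0,V_1)$ be the family of all $\Delta$ that have a $(\Delta,i,P)$-profile with $m\le\theta_i'$ on $V_0$ and $m\ge1-\theta_i'$ on $V_1$. This family is closed under supersets.

If $\Delta$ is a core of this family, there is a $(\Delta,i+1,P)$-profile with
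$$m\le\theta_i'\ \text{ on }V_0,\qquad m\ge1-\theta_i'-\varepsilon\ \text{ on }V_1.\tag{4.1}$$
Indeed, draw $W_{i+1}$. If $\Delta\cup W_{i+1}$ belongs to the family, use the random potential that witnesses this. Otherwise use the zero potential.

We consider all $i\le H$, all powers of two $P\in[1/N,4N]$, and all $V_0,V_1$ with $z=|V_0|+|V_1|\ge1$. For each $z$ there are at most $N^{2z+1}$ such families. Apply Lemma 6 to each with $h=6z\log_2N$. With probability at least $1-N^{-2}$, its conclusion holds for all of them. Fix such a sample $S$.

*Step 3: a chain of profiles.* Given $x$, let $P$ be the least power of two that is at least $1/N+\pi(S)^\top f(x)$. Then $m_0=x$ is a $(\Delta_0,0,P)$-profile for $\Delta_0=S$.

Suppose that $\Delta_i\subseteq S$ and a $(\Delta_i,i,P)$-profile $m_i$ have been constructed. An *$i$-edge* is an edge with a coupon in $\Delta_i$, and an *$i$-anchor* is an end of an $i$-edge. Divide each of the intervals $[\theta_i,\theta_i']$ and $[1-\theta_i',1-\theta_i]$ into $I$ open *slabs* of length $10\varepsilon$. In each interval, select the two slabs that contain the $m_i$-values of the fewest $i$-anchors. Let $V_0$ be the set of $i$-anchors in the two lower selected slabs, and $V_1$ the set in the two upper ones. Then $z\le8|\Delta_i|/I$.

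If $z=0$, stop. Otherwise $\Delta_i\in\mathcal F(i,P,V_0,V_1)$, so $\Delta_i$ contains a core $\Delta_{i+1}$ with
$$|\Delta_{i+1}|\le6z\log_2N\le|\Delta_i|/2.$$
Let $m_{i+1}$ be the profile given by (4.1). Since $|S|\le N^2$, the construction stops at some index $i^*\le H$.

*Step 4: the cut.* Let $X_i$ be the random potential behind $m_i$, and let $\bar X_i$ be the average of $O(\varepsilon^{-2}\log N)$ independent copies of it. All the blocks needed fit into a $\Gamma_0\lambda$-sample $W$. Call an outcome *accurate* if $|\bar X_i(v)-m_i(v)|\le\varepsilon$ for all $i$ and $v$. By Hoeffding's inequality, this has probability at least $1-N^{-2}$. By convexity of $f$,
$$\mathbb E\big[\pi(\Delta_i\cup W)^\top f(\bar X_i)\big]\le P.\tag{4.2}$$

Define a $\Gamma_0\lambda$-policy by
$$u'_e=\min\Big\{1,\ \frac1\varepsilon\sum_{i:\ e\text{ is not an }i\text{-edge}}f_e(\bar X_i)\Big\}.$$
For the terms in this sum, $\pi_e(\Delta_i\cup W)=\pi_e(W)$. Thus (4.2) gives $B(u')\lesssim P$. Since $S$ is fixed and $T$ is independent of it, Definition 3(b) applies to $u'$. It yields a cut $C'$ of expected price $\lesssim\gamma P$.

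Let $C''$ be the set of edges across which some $m_i$ changes by more than $4\varepsilon$. In an accurate outcome, each such edge has $f_e(\bar X_i)\ge\varepsilon$ for that $i$. We may take $W$ to be part of $T$. By (4.2), the expected price of $C''$ under $S\cup T$ is at most $(H+1)P/\varepsilon+1/N\lesssim P$.

*Step 5: the cut separates.* Suppose that a path $\mathcal P$ in $G-F-C'-C''$ leads from a node $o$ with $x(o)=0$ to a node with $x=1$. Every node $v$ of $\mathcal P$ has $\rho_{r,u'}(v,o)<1/2$. Hence some accurate outcome has $d_{r,u'}(v,o)<1$. Fix a shortest path in $G$ from $v$ to $o$ in that outcome, and call it the *route* of $v$.

Along a part of the route without $i$-edges, $\bar X_i$ changes by at most $\varepsilon$ times the length of that part. Therefore
$$m_i\text{ changes by less than }3\varepsilon\text{ along any part of a route without }i\text{-edges.}\tag{4.3}$$

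We show by induction that, for each $i\le i^*$, the path $\mathcal P$ contains a node with $m_i\le\theta_i$ and a node with $m_i\ge1-\theta_i$. This is clear for $i=0$. Assume it for $i$.

One of the two lower selected slabs does not contain $m_i(o)$. Since $\mathcal P$ avoids $C''$, it contains a node $v$ with $m_i(v)$ within $2\varepsilon$ of the midpoint of this slab. Follow the route of $v$ up to its first $i$-anchor, or up to $o$ if there is none, and call the node reached $w$. The part traversed has no $i$-edge. By (4.3), $m_i(w)$ lies in the slab. So $w\ne o$, and $w$ is an $i$-anchor in $V_0$. In particular $z>0$, and hence $i<i^*$.

As $\Delta_{i+1}\subseteq\Delta_i$, the part traversed has no $(i+1)$-edge either. By (4.1) and (4.3),
$$m_{i+1}(v)\le\theta_i'+3\varepsilon\le\theta_{i+1}.$$
The upper slabs give, in the same way, a node with $m_{i+1}\ge1-\theta_i'-4\varepsilon\ge1-\theta_{i+1}$. This completes the induction.

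At $i=i^*$ the same argument gives $i^*<i^*$. So $\mathcal P$ does not exist, and (∗) is proved. ■

## 5 | INTEGRALITY GAP AND APPROXIMATION ALGORITHM

**Proposition 1.** *There is $\alpha=2^{O(\log^{3/4}N)}$ with the following property. For every $r\in[1,N]$, some random $F\subseteq Y$ with $\Pr[e\in F]\le\alpha/r$ is $(r,1,\Lambda,\alpha)$-separating, where $\ln N\le\Lambda\le\alpha$.*

*Proof.* Let the integer $\Gamma\lesssim1$ bound $\Gamma_0$ and the factors hidden in Lemma 5. Let $J$ be the largest integer with $(\Gamma M)^J\le r$. Then $J\le(\log_2N)^{1/4}$, so $\Gamma^J=2^{O(\log^{3/4}N)}$. Put $\lambda_j=\Gamma^{J-j}\le\sqrt N$ and $\Lambda_0=\lceil\ln N\rceil$.

By Lemma 1, applied in $G-Y$, the set $F_0=Y$ is $(1,\lambda_0,\Lambda_0,\gamma_0)$-separating with $\gamma_0=O(\log N)$. Applying Lemma 5 and then Lemma 7 repeatedly, we obtain sets $F_j$ that are $((\Gamma M)^j,\lambda_j,\Lambda_j,\Gamma^{2j}\gamma_0)$-separating. They satisfy
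$$\Pr[e\in F_j]\le(\Gamma/M)^j,\qquad\Lambda_{j+1}=\Lambda_j+2\lambda_jM\lceil5\ln N\rceil.$$
Hence $\Lambda_J=2^{O(\log^{3/4}N)}$. By the choice of $J$, we also have $(\Gamma/M)^J\le\Gamma^{2J+1}M/r$. Take $F=F_J$. ■

We now return to Definition 1. From here on, constants may depend on $\beta$.

**Theorem 1.** *For an undirected graph with independent $\beta$-regular second-stage costs,*
$$z^*\le\chi\,2^{O(\log^{3/4}n)}\,z_{LP}.$$

*Proof.* Take an optimal solution of (2.1). Double it, round it down to multiples of $1/n$, and truncate it at 1. A simple path has fewer than $n$ edges, so the doubled recourse vectors, truncated at 1, remain feasible. The resulting vector $y$ has objective value at most $2z_{LP}$.

The *bottleneck* of pair $k$ is the largest value of $\min_{e\in\mathcal P}a_e$ over the $s^k-t^k$ paths $\mathcal P$ of $y$-length less than $1/2$. Its *scale* is the bottleneck rounded up to a power of two, or 0 if there is no such path. There are $O(\chi)$ scales. For each scale $b$ we construct a random edge set that contains $e$ with probability at most $2^{O(\log^{3/4}n)}y_e$, and after whose removal
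$$\mathbb EQ^k\le2^{O(\log^{3/4}n)}\,\mathbb E\varphi^k(y,D)\qquad\text{for all pairs }k\text{ of scale }b.\tag{5.1}$$
The union of these sets then proves the theorem.

*A crude cut.* Consider the subgraph of edges with $a_e>b$. Apply Lemma 2 with $\tau=1/4$ to its $y$-distance, truncated at 1. Remove the edges of this subgraph that join different parts. Each is removed with probability $O(y_e\log n)$. Pairs of scale $b$ lie in different parts, so now
$$Q^k\le D^{\le}:=\sum_{e:\,a_e\le b}D_e.$$
This settles $b=0$.

Let $b>0$. On a path attaining the bottleneck, the recourse vector must have total length at least $1/2$. By (2.3), there is an integer $c_0\ge1$, depending only on $\beta$, such that
$$\mathbb E\varphi^k(y,D)\ge bn^{-c_0},\qquad\mathbb E(D^{\le})^2\le b^2n^{c_0}.$$
Put $U=bn^{2c_0}$. Let $\bar Q^k$ be the minimum cut cost when every $D_e$ is replaced by $\min\{D_e,U\}$. If $\bar Q^k<U$, then $Q^k=\bar Q^k$. In all cases, therefore,
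$$Q^k\le\bar Q^k+(D^{\le}-U)_+,\qquad\mathbb E(D^{\le}-U)_+\le\mathbb E(D^{\le})^2/U\le bn^{-c_0}.$$
It remains to prove (5.1) for $\bar Q^k$.

*The discrete instance.* Choose $N=n^{O(1)}$ sufficiently large, with $N\ge n^{3c_0+2}$. Replace each edge $e$ by a path consisting of $e$ and $ny_e$ new edges. The new edges form $Y$, and all their coupons have price 1. The edge $e$ has the prices $\pi_{e,i}=\min\{1,g_e(i/N)/U\}$.

Apply Proposition 1 with $r=n$. In the original graph, remove $e$ whenever one of its new edges lies in $F$. This happens with probability at most $\alpha y_e$.

Couple a basic sample $S$ with $D$ so that the first coupon of $e$ in $S$ has index $\lceil N\xi_e\rceil$, an index above $N$ meaning that there is none. If $\xi_e\ge1/N$, then $U\pi_e(S)\le g_e(2\xi_e)\le\beta D_e$. An optimal recourse vector for $\varphi^k(y,D)$ thus defines a 1-policy $u$ with $d_{n,u}(s^k,t^k)=1$ and
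$$UB(u)\le\beta\,\mathbb E\varphi^k(y,D)+U(n+1)/N\le(\beta+1)\,\mathbb E\varphi^k(y,D).$$
So the pair can be separated at expected price $\alpha B(u)$ under a $(\Lambda+1)$-sample that is independent of $F$.

Couple this larger sample with a new realization $D_e=g_e(\xi_e)$, so that the first coupon of $e$ has index $\lceil N\xi_e/(\Lambda+1)\rceil$. If $\xi_e\le\Lambda+1$, then (2.2) bounds $\min\{D_e,U\}$ by $\beta(\Lambda+1)^\nu U$ times the price of $e$. The opposite event has probability at most $1/N$. A new edge in the cut can be replaced by its original edge at capped cost at most $U$. Hence
$$\mathbb E\bar Q^k\le\beta(\Lambda+1)^\nu\alpha\,UB(u)+Un/N.$$
Since $Un/N\le bn^{-c_0}$, this gives (5.1). ■

**Theorem 2.** *In the setting of Theorem 1, suppose that the functions $g_e$ can be evaluated in polynomial time. A randomized polynomial time algorithm finds, with probability at least $1/2$, a first-stage set whose expected total cost is at most $\chi\,2^{O(\log^{3/4}n)}z_{LP}$.*

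*Proof.* We first find $y$. Draw $n_0=n^{O(1)}$ cost vectors, solve (2.1) for their empirical distribution, and round the solution as above. The empirical optimum has expectation at most $z_{LP}$. So with probability at least $0.9$, the empirical value of $y$ is at most $20z_{LP}$.

For fixed $y$, the function $\varphi=\sum_kp^k\varphi^k(y,D)$ is monotone and positively homogeneous in $D$. It therefore lies between $\min_eD_e/a_e$ and $\max_eD_e/a_e$ times its value at $D=a$. By (2.2) and (2.3), $\mathbb E\varphi^2\le n^{O(1)}(\mathbb E\varphi)^2$. The empirical mean of a nonnegative variable falls below half its expectation with probability at most $\exp(-n_0(\mathbb E\varphi)^2/(8\,\mathbb E\varphi^2))$. Take a union bound over the at most $(n+1)^n$ rounded vectors. With probability at least $0.8$, the true objective value of $y$ is then at most $40z_{LP}$.

Bottlenecks are found by shortest path computations. To draw the set $F$ of Proposition 1, we need only the metrics $\rho_{u_i}$ of Lemma 5 for each of the $J$ steps. Section 4 enters only the analysis. We compute these metrics in order, with three changes.

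1. In Lemma 4 we use the approximate cuts of Lemma 1. This loses a factor $O(\log N)$ per step.

2. The quantities $\rho_{u_i}$ and $\mu_i$ are means of variables in $[0,N]$ that can be simulated in polynomial time. We estimate them within $N^{-3}$ and use upper estimates for $\mu_i$. The estimate of $\rho_{u_i}$ is an average of metrics and hence a metric. Lemma 4 remains valid when this estimate is used with $\delta$ doubled, since part (c) has a factor 2 to spare.

3. We minimize (3.2) by the Frank–Wolfe method with approximate gradients [16]. The pairs $(\rho_u,B(u))$ form a convex set, because policies can be mixed. The objective is convex in this pair and nonincreasing in $\rho_u$. Its curvature and the diameter of the set are polynomial in $N$. Each linear subproblem maximizes a nonnegative combination of the $\rho_u(v,w)$ minus $\kappa B(u)$. It is solved by the policy that, given $S$, solves the LP of maximizing the same combination of the $d_u(v,w)$ minus $\kappa\pi(S)^\top u$. Polynomially many iterations give a mixture of such policies with error at most $1/N$.

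Polynomially many simulations make all estimates correct with probability at least $0.9$. By Markov's inequality, the set drawn costs at most ten times its expectation with probability at least $0.9$. ■

## 6 | POLYNOMIAL GAPS WITHOUT THE ASSUMPTIONS

The construction below combines a chain of the kind used for length-bounded cuts [4] with series-parallel amplification [18].

**Theorem 3.** *There are series-parallel instances with one fixed pair and $z^*/z_{LP}=n^{\Omega(1)}$ in each of two cases: (a) the second-stage costs are independent and each takes at most two values; (b) the second-stage costs are dependent and each is constant or uniform on an interval.*

*Proof.* We build two-terminal networks with two kinds of edges. *Hard* edges are always present. *Soft* edges are present independently with probability $\epsilon=2^{-8}$. A network with $h$ hard edges has *type* $(h,\ell,b)$ if:

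1. with probability at least $1-\epsilon$, every path of present edges between the terminals has at least $\ell$ hard edges;
2. after any deletion of fewer than $b$ hard edges, the terminals are connected with probability at least $1-\epsilon$.

A single hard edge has type $(1,1,1)$.

Given a network of type $(h,\ell,b)$ and an integer $L\ge64$, a *link* is a copy of it in parallel with a soft edge. A *chain* consists of $L$ links in series. We claim that $4^L$ chains in parallel have type
$$(4^LLh,\ L\ell/2,\ 4^LLb/16).$$

A link has a path with fewer than $\ell$ hard edges with probability at most $2\epsilon$. So the probability that some chain has $L/2$ such links is at most $4^L2^L(2\epsilon)^{L/2}=2^{-L/2}$. This gives property 1.

Now delete fewer than $4^LLb/16$ hard edges. In at least half of the chains, fewer than $L/8$ links lose $b$ or more edges. Each of these chains is connected, independently, with probability at least $\epsilon^{L/8}(1-\epsilon)^L$. The expected number of connected chains is at least $\frac12(2(1-\epsilon))^L\ge6$, so all of them fail with probability at most $e^{-6}<\epsilon$. This gives property 2.

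Each step multiplies $b\ell/h$ by $L/32$. Perform $j$ steps with $L=64$ and a last one with $L=2j+64$. The resulting network has size $2^{O(j)}$ and satisfies $h/\ell\le2^{-j}b$. Property 1 fails for it with probability at most $2^{-j}$. Attach one further *entry* edge in series.

(a) Hard edges have first-stage cost 1, and all other edges have first-stage cost $b$. In the second stage, absent soft edges cost 0 and all other edges cost $b$. Put $y_e=1/\ell$ on the hard edges. In the second stage, cut the absent edges, and cut the entry edge if property 1 fails. This gives $z_{LP}\le2^{1-j}b$. A first-stage set of cost less than $b$ consists of fewer than $b$ hard edges. By property 2, it leaves a recourse cost of $b$ with probability at least $1/2$. Hence $z^*\ge b/2$.

(b) Let $\sigma$ be the number of soft edges. Put $r=2^j\sigma$ copies of the network in series. One uniformly random copy is *active*, and its soft edges are present or absent as before. In the other copies all edges are present. Each soft edge is thus absent with probability $q=(1-\epsilon)/r$.

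Let $\zeta$ be an independent uniform variable on $[0,1]$. A soft edge has second-stage cost $q\zeta rb$ if it is absent and $(q+(1-q)\zeta)rb$ otherwise. This cost is uniform on $[0,rb]$. All other second-stage costs are $rb$. First-stage costs are 1 on hard edges and $rb$ on all others.

Using the solution from (a) in every copy, with recourse only in the active one, gives
$$z_{LP}\le rh/\ell+2^{-j}rb+\sigma qrb\le3\cdot2^{-j}rb.$$
A first-stage set of cost less than $rb/2$ contains only hard edges, and it takes fewer than $b$ of them from at least half of the copies. Inactive copies remain connected through their soft edges. With probability at least $(1-\epsilon)/4$, the active copy is connected too and $\zeta\ge1/2$. The recourse cost is then at least $rb/2$, so $z^*\ge rb/9$.

In both cases the gap is $\Omega(2^j)$, and $n=2^{O(j)}$. ■

## 7 | CONCLUSIONS

On undirected graphs with independent $\beta$-regular costs, the LP relaxation of the two-stage stochastic minimum $s-t$ cut problem is within a factor $n^{o(1)}$ of the optimum for a fixed pair, and it can be rounded efficiently. The same holds for random pairs when the mean costs are within a polynomial factor of each other. Neither independence nor regularity suffices alone.

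Our bound is a worst-case guarantee and does not imply the exact integrality observed in [19]. With random pairs it cannot be improved to a constant: large constant second-stage costs give the multicut problem, whose gap is $\Omega(\log n)$ [11]. We do not know whether a polylogarithmic bound holds. The directed case also remains open, since Lemmas 1, 2 and 7 rely on the symmetry of distances.

## REFERENCES

[1] N. Alon, R.M. Karp, D. Peleg, and D. West, *A graph-theoretic game and its application to the k-server problem*, SIAM J. Comput. **24** (1995), 78–100.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math. **194** (2021), 795–815.

[3] A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti, *Controlling epidemic spread using probabilistic diffusion models on networks*, arXiv:2202.08296, 2022.

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, *Length-bounded cuts and flows*, ACM Trans. Algorithms **7** (2010), Article 4.

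[5] R.E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, New York, 1975.

[6] Y. Bartal, *Probabilistic approximation of metric spaces and its algorithmic applications*, Proc. FOCS, 1996, pp. 184–193.

[7] K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh, *How to pay, come what may: Approximation algorithms for demand-robust covering problems*, Proc. FOCS, 2005, pp. 367–376.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci. **69** (2004), 485–497.

[9] A. Flaxman, A. Frieze, and M. Krivelevich, *On the random 2-stage minimum spanning tree*, Random Structures Algorithms **28** (2006), 24–36.

[10] K. Frankston, J. Kahn, B. Narayanan, and J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math. **194** (2021), 475–495.

[11] N. Garg, V.V. Vazirani, and M. Yannakakis, *Approximate max-flow min-(multi)cut theorems and their applications*, SIAM J. Comput. **25** (1996), 235–251.

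[12] D. Golovin, V. Goyal, V. Polishchuk, R. Ravi, and M. Sysikaski, *Improved approximations for two-stage min-cut and shortest path problems under uncertainty*, Math. Program. **149** (2015), 167–194.

[13] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan, *The expander hierarchy and its applications to dynamic graph algorithms*, Proc. SODA, 2021.

[14] G. Guruganesh, L. Sanità, and C. Swamy, *Improved region-growing and combinatorial algorithms for k-route cut problems*, Proc. SODA, 2015.

[15] B. Haeupler, H. Räcke, and M. Ghaffari, *Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality*, Proc. STOC, 2022.

[16] M. Jaggi, *Revisiting Frank–Wolfe: Projection-free sparse convex optimization*, Proc. ICML, 2013, pp. 427–435.

[17] A. Kupavskii and D. Zakharov, *Spread approximations for forbidden intersections problems*, Adv. Math. **445** (2024).

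[18] E.F. Moore and C.E. Shannon, *Reliable circuits using less reliable relays*, J. Franklin Inst. **262** (1956), 191–208.

[19] S. Rebennack, O.A. Prokopyev, and B. Singh, *Two-stage stochastic minimum s − t cut problems: Formulations, complexity and decomposition algorithms*, Networks (2019), DOI 10.1002/net.21922.
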